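# Minimax Regret for Joint Probing and Scheduling with Lipschitz Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless client can measure several links before it transmits, but every measurement shortens the transmission. Xu, Zhang and Zheng modeled this tradeoff as a contextual bandit with $N$ arms, probing budget $K$ and $L$-Lipschitz policy values. They gave a regret bound of order $T^{3/4}$, up to logarithms, against a $0.387$ fraction of the non-adaptive optimum, and analyzed adaptive probing for Bernoulli links only. We show that for arbitrary link rate distributions, under both adaptive and non-adaptive probing, the minimax regret is $\Theta(\min\{T,\sqrt{NT}+(LN)^{1/3}T^{2/3}\})$. The rate has no logarithmic factor and depends on neither $K$ nor the support size. Even without contexts, it improves the $O(\sqrt{NT}\log^{3/2}T)$ guarantee available from recent work on monotone stochastic optimization. We also give an approximation scheme for the adaptive offline problem. With it, the same upper bound is achieved in polynomial time against any fixed fraction $\alpha<1$ of the optimum.

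## I. Introduction

A client in a dense mmWave WLAN can reach many access points, and it learns the current rate of a link by beamforming with it. Since beamforming consumes airtime, the client must decide which links to probe, when to stop, and which link to use. The rate distributions are unknown and vary with the client's location, so these decisions have to be learned.

Xu, Zhang and Zheng [1] formulated this task as a contextual bandit with probing. Their main theorem [1, Theorem 3] gives a worst-case bound on the $\alpha$-approximation regret with leading term $L^{1/2}(NK\ln T)^{1/4}T^{3/4}$. For general distributions it covers non-adaptive probing, with $\alpha=(e-1)/(2e-1)$. For adaptive probing it requires Bernoulli rates. Later general results [2]–[4] give $\tilde O(\sqrt{NT})$ regret when there is a single context.

In this work we determine the minimax regret of the contextual problem up to an absolute constant. For all $2\le K\le N$, $L\ge0$ and $T\ge1$, it is of order $\min\{T,\mathcal R\}$, where
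$$\mathcal R=\sqrt{NT}+(LN)^{1/3}T^{2/3}.$$
Two difficulties arise. Confidence bounds that hold with high probability cost logarithmic factors. Also, pooling samples from nearby contexts biases up to $K$ arms at once, and bounding this bias arm by arm costs a factor $K^{1/3}$.

Our contributions are as follows.

- Offline, we obtain any fixed ratio $\alpha<1$ in polynomial time, for general distributions and both types of probing (Theorem 1). The non-adaptive part is a short consequence of known results.
- Online, we obtain $\alpha$-approximation regret $O(\mathcal R)$, with $\alpha=1$ if the offline problem is solved exactly (Theorem 2). The new tools are an optimistic index with small expected *relative* error and a bound on the pooling bias that does not depend on $K$.
- We prove a matching lower bound for every budget $K$ (Theorem 3).

## II. Related Work

**Bandits with semi-bandit feedback:** Running an offline algorithm on optimistic distributions is the approach of Chen et al. [5], which Agarwal et al. [6] extended to adaptive policies. Liu et al. [7] proved $\tilde O(\sqrt{NT})$ regret for Pandora's box and also treated a linear context model. Our Lemma 2 is close to their analysis, which integrates tail errors against the derivative of the continuation value.

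The closest results are those of Hu and Ghuge [2] and Zhuo and Nagarajan [3]. They obtain $O(\sqrt{NT}\log^{3/2}T)$ regret, for $T\ge N$, on all strongly monotone problems, and they allow monotone approximation oracles. Harada, Kawase and Sumita [4] obtain $\tilde O(\sqrt{NT})$ by optimistic dynamic programming on a tree. These results cover our problem with one context. They assume identically distributed rounds and do not supply an efficient offline algorithm for it. Xu et al. [8] study a related probing and assignment model, again with ratio $(e-1)/(2e-1)$.

The idea of paying for the expected underestimate, instead of excluding it, comes from MOSS [9]. Uniform partitioning of the contexts is standard [1], [10]. Our hard instances follow those for ranking and cascading bandits [11], [12], although here the learner also chooses how many arms to probe and $K$ may equal $N$.

**Probing with known distributions:** Approximation schemes are known for maximizing the expected maximum under a hard budget, both non-adaptively [5], [13] and adaptively [13], [14]. They are also known for Pandora's box with nonobligatory inspection [15], [16]. In our problem the probing cost multiplies the reward. We adapt the block-and-signature method of [14], [17] to this objective.

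## III. System Model and Problem Formulation

### A. Contextual bandits with probing

There is a set $A$ of $N$ arms and a budget $2\le K\le N$. The contexts $x_1,\dots,x_T\in[0,1]$ are fixed in advance and revealed one per round. Under context $x$, arm $a$ has outcome $Y_a\sim D_{a|x}$, independently across arms and rounds. The distributions are unknown and may be arbitrary on $[0,1]$. We write $D_x$ for their product.

The learner probes $k\le K$ distinct arms, then plays any arm $a$ and earns $\gamma_kY_a$, where $\gamma_k=1-k/K$. It observes the probed arms and the played arm. Playing an unprobed arm is called a *blind* play.

We write $\mu_a$ for the mean and $p_a(y)=\Pr(Y_a>y)$, $y\in[0,1)$, for the tail, adding a context subscript when needed. Let $M_S=\max_{a\in S}Y_a$, with $M_\emptyset=0$.

### B. Non-adaptive and adaptive probing

A *policy* specifies the decisions within one round and may be randomized. A non-adaptive policy fixes its probing set in advance. An adaptive policy chooses each probe, and when to stop, from the outcomes seen so far. In both classes the played arm may depend on the probed outcomes.

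Fix one class for both the learner and the benchmark. Let $r(\pi|D)$ be the expected reward of policy $\pi$ under $D$, and let $\mathrm{OPT}(D)=\max_\pi r(\pi|D)$. If the learner uses $\pi_t$ in round $t$, its expected regret is
$$\mathsf{Reg}_\alpha(T)=\sum_{t=1}^T\mathbb E\big[\alpha\,\mathrm{OPT}(D_{x_t})-r(\pi_t|D_{x_t})\big].$$

### C. Assumption on the context space

**Assumption 1.** Every policy $\pi$ of the class satisfies $|r(\pi|D_x)-r(\pi|D_{x'})|\le L|x-x'|$ for all $x,x'$.

The learner knows $L$ and $T$. In [1] the Lipschitz condition is written for all probing and play decisions $(S,a)$, and it is applied to plays that depend on the outcomes. Assumption 1 makes that reading explicit. Our proof uses it for suboptimal policies too. Remark 1 gives the minimax rate under an arm-by-arm condition instead.

## IV. The Offline Case

We first bound the contribution of large outcomes. Let $\Phi=\max_{|S|\le K}\mathbb EM_S$.

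**Lemma 1.** If $|S|\le K$, then $\sum_{a\in S}\mathbb E[Y_a\mathbf 1\{Y_a\ge2\Phi\}]\le2\Phi$. In both classes, $\Phi/6\le\mathrm{OPT}\le4\Phi$.

*Proof.* Assume $\Phi>0$. Markov's inequality gives $\Pr(M_S<2\Phi)\ge1/2$. The first claim then follows from
$$\Phi\ge\sum_{a\in S}\mathbb E[Y_a\mathbf 1\{Y_a\ge2\Phi\}]\Pr(M_{S\setminus\{a\}}<2\Phi).$$
The reward of any policy is at most $2\Phi+\sum_aY_a\mathbf 1\{Y_a\ge2\Phi\}$, summed over the first $K$ observed arms. Each arm is chosen before its outcome is seen, so the mean is at most $4\Phi$.

For the lower bound, split a set attaining $\Phi$ into two sets of size at most $\lceil K/2\rceil$. Probe the better one and use $\gamma_{\lceil K/2\rceil}\ge1/3$. ∎

### A. Probing plans

A *plan* $G$ is a finite rooted tree of depth at most $K-1$. Each non-root node $v$ carries an arm $a(v)$. The arms on the path to $v$ are distinct and form a set $S_v$. An adaptive plan may stop at any node. A non-adaptive plan is a single path and may stop only at its end.

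Given $D$, define for every $s\in[0,1]$
$$V_v(s)=\max\Big\{\gamma_{|S_v|}\max\big(s,\max_{b\notin S_v}\mu_b\big),\ \max_{u\text{ child of }v}\mathbb E\,V_u\big(\max(s,Y_{a(u)})\big)\Big\},$$
omitting unavailable options. Let $V(G,D)=V_{\rm root}(0)$.

The policy $\pi(G,D)$ takes a maximizing option, where $s$ is the largest outcome probed so far. On stopping, it plays blind if $s\le\max_{b\notin S_v}\mu_b$ and plays the best probed arm otherwise. This extends the fixed-order dynamic program of [1].

By backward induction, each $V_v$ is nondecreasing and $1$-Lipschitz, and $\mathrm{OPT}(D)=\max_GV(G,D)$ over the plans of the class. An *$\alpha$-oracle* maps each finitely supported $D$ to a plan of the class with $V(G,D)\ge\alpha\,\mathrm{OPT}(D)$. Exhaustive search is a $1$-oracle.

Suppose now that $\pi=\pi(G,D')$ is run on another product distribution $D$. Let $\bar q_a$ be the probability that $a$ is observed. Let $q_a(y)$ be the probability that $a$ is played blind, or is probed while all earlier outcomes are at most $y$. Then
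$$0\le q_a(y)\le\bar q_a\le1,\qquad\sum_a\bar q_a\le K,\tag{1}$$
$$\sum_aq_a(y)p_a(y)\le2.\tag{2}$$
Inequality (2) holds because at most one probe is the first to exceed $y$, and there is at most one blind play.

**Lemma 2.** Let $\phi(y)=\sum_aq_a(y)(p'_a(y)-p_a(y))^+$. Then
$$V(G,D')-r(\pi|D)\le\int_0^1\phi(y)\,dy.$$
For a non-adaptive plan, $\phi$ can be replaced by $\min\{2,\phi\}$.

*Proof.* Follow $V_v(s)$, computed under $D'$, along the run. Suppose $\pi$ moves from $(v,s)$ to $u$ by probing $a$. The function $W(y)=V_u(\max(s,y))$ is nondecreasing, $1$-Lipschitz and constant on $[0,s]$. The expected decrease of the value in this step is therefore
$$\mathbb E_{D'}W(Y_a)-\mathbb E_DW(Y_a)=\int_s^1(p'_a-p_a)\,dW\le\int_s^1(p'_a-p_a)^+dy.$$
Playing a probed arm earns exactly $V_v(s)$. A blind play of $b$ falls short in expectation by at most $(\mu'_b-\mu_b)^+\le\int_0^1(p'_b-p_b)^+dy$. Summing along the run proves the first claim.

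For a non-adaptive plan with probing set $S=\{a_1,\dots,a_k\}$ and blind arm $b$, the gap equals
$$\gamma_k\int_{\mu'_b}^1\Big[\prod_{a\in S}(1-p_a)-\prod_{a\in S}(1-p'_a)\Big]dy+\gamma_k\bar q_b\int_0^1(p'_b-p_b)\,dy.$$
Both integrands are at most $1$. By telescoping, the bracket is also at most $\sum_i(p'_{a_i}-p_{a_i})^+\prod_{j<i}(1-p_{a_j})$, and this last product is $q_{a_i}(y)$. Since $q_b(y)=\bar q_b$, the second claim follows. ∎

In particular, OPT is monotone: if $p'_a\le p_a$ for all $a$, then $\mathrm{OPT}(D')\le\mathrm{OPT}(D)$.

### B. Approximation schemes

**Theorem 1.** For each fixed $\alpha<1$, both classes have a polynomial-time $\alpha$-oracle.

*Proof for non-adaptive probing.* We use the following result [5], [13]. For fixed $\alpha<1$, given $k$ and independent nonnegative variables with finite supports, one can find in polynomial time $k$ of them whose expected maximum is at least $\alpha$ times the best possible.

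For every arm $b$ and every $1\le k<K$, apply this result to the variables $\max(Y_a,\mu_b)$, $a\ne b$. Return the best of the resulting plans and the empty plan. This suffices because $\mathrm{OPT}=\max_{|S|<K,\,b\notin S}\gamma_{|S|}\mathbb E\max(M_S,\mu_b)$.

*Proof for adaptive probing.* Let $1/\eta\ge2$ be an integer. If $K\le\eta^{-3}$, use exhaustive search. Otherwise we may assume $\Phi>0$. Since $\max_a\mu_a\le\Phi\le K\max_a\mu_a$, we can try $O(\log K)$ values of a scale $\omega$, one of which lies in $[2\Phi,4\Phi]$. Fix that value.

Put $\theta=\omega/\eta$ and $f(y)=y\mathbf 1\{y\ge\omega\}$. For $|S|\le K$, Lemma 1 gives
$$\sum_{a\in S}\mathbb Ef(Y_a)\le\omega,\qquad\sum_{a\in S}\Pr(Y_a\ge\theta)\le\eta.\tag{3}$$
If $Y_a<\theta$, let $Z_a$ be $Y_a$ rounded down to a multiple of $\eta\omega$. Otherwise let $Z_a=0$. Thus $Z_a$ has $m=\eta^{-2}$ possible values. Let $\beta_a=\mathbb E[Y_a\mathbf 1\{Y_a\ge\theta\}]$.

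Consider an auxiliary problem in which disjoint batches $S_1,S_2,\dots$ are probed adaptively and their $Z$-values are seen. Let $k_i=|S_1|+\dots+|S_i|$, and let $k<K$ be the final count. The payoff is
$$\gamma_k\max_{a\text{ probed}}Z_a+\sum_i\gamma_{k_i}\sum_{a\in S_i}\beta_a.\tag{4}$$

*Step 1: single probes.* Modify an optimal real policy so that it probes an arm before playing it, giving up the play if this would be the $K$-th probe. The loss is at most $\max_a\mu_a/K\le\eta\omega$. If it probes $a_1,\dots,a_k$, its reward is at most
$$\eta\omega+\gamma_k\max_iZ_{a_i}+\sum_i\gamma_iY_{a_i}\mathbf 1\{Y_{a_i}\ge\theta\}.$$
So batches of size one achieve auxiliary value at least $\mathrm{OPT}-2\eta\omega$. By backward induction, this is achieved by a policy $\sigma$ that depends only on the probed set and the largest $Z$-value.

*Step 2: few batches.* Let $w=\lfloor\eta^3K\rfloor$. List the next $w$ arms that $\sigma$ would probe if its maximum did not change, or fewer if it would stop. Probe the listed arms not yet probed as one batch. Pass the listed outcomes to $\sigma$ in order, until the list ends or its maximum changes, and repeat. Halt before any batch that would bring the count to $K$ or more.

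The maximum changes fewer than $m$ times. Hence there are at most $K/w+m\le d:=3\eta^{-3}$ batches. Also, supplying the first $i$ outcomes to $\sigma$ takes at most $i+mw\le i+\eta K$ probes. Each factor $\gamma$ in the payoff of $\sigma$ therefore drops by at most $\eta$, even when we halt. By (3), the expected loss is at most $\eta(2\omega+\omega)=3\eta\omega$.

Allow empty batches. Backward induction then gives an optimal $d$-batch policy in the form of a *batch tree*. This is a complete $m$-ary tree with $d$ levels that has a batch at each node and branches on the largest $Z$-value in that batch.

*Step 3: search.* Let $\kappa=\eta^2/(dm)$. For each arm $a$ and each possible value $z$, round $\min\{-\ln\Pr(Z_a\le z),\ln(1/\kappa)\}$ down to a multiple of $\kappa/K$. Round $\beta_a$ down to a multiple of $\eta\omega/K$. The *signature* of a batch tree records, at each node, the batch size and the sums of these rounded numbers. There are $K^{O_\eta(1)}$ signatures.

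Insert the arms one at a time. For each arm, try every set of nodes no two of which lie on a common root-to-leaf path. Discard partial trees with $K$ or more arms on a path, and keep one partial tree per signature. Signatures are additive, so this finds a tree of every attainable signature in polynomial time.

If the rounded sum for $z$ at a node is $\Sigma$, then the batch satisfies $\Pr(\max Z_a\le z)\in[e^{-\Sigma}-2\kappa,e^{-\Sigma}]$. Indeed, either some term was capped and $e^{-\Sigma}\le2\kappa$, or the total rounding error is at most $\kappa$.

Two trees with equal signatures thus have path distributions within total variation $2dm\kappa=2\eta^2$. On a given path their payoffs differ by at most $\eta\omega$ and are at most $2\theta$. Their values therefore differ by at most $5\eta\omega$.

*Step 4: real rewards.* Expand each batch into single probes to obtain an adaptive plan. Consider the policy that follows the tree, stops early at the first arm $a^*$ with $Y_{a^*}\ge\theta$, and plays the best probed arm.

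Replacing $\beta_a$ by $Y_a\mathbf 1\{Y_a\ge\theta\}$ in (4) preserves its mean. If there is no $a^*$, the real reward is at least this modified payoff. Otherwise it falls short by at most $\omega+\sum_{a\ne a^*}f(Y_a)$, summed over the full run of the tree. The expected loss is at most
$$\eta\omega+\mathbb E\sum_{a\ne b\text{ in the run}}f(Y_a)\mathbf 1\{Y_b\ge\theta\}\le3\eta\omega.$$
For the last step, condition on the earlier of the two probes and apply (3) twice.

We return the plan with the largest $V(G,D)$ among all those found. Its value is at least $\mathrm{OPT}-13\eta\omega\ge(1-312\eta)\mathrm{OPT}$, by Lemma 1. Choose $\eta$ small enough. ∎

## V. The Online Setting

### A. An optimistic algorithm

Set
$$J=\max\{1,\lceil(L^2T/N)^{1/3}\rceil\},\qquad h=\max\{1,\sqrt{T/(JN)}\},\qquad n_j=K2^j\quad(j\ge0).$$
If $X$ of $n_j$ samples exceed a level, we estimate the tail at that level by
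$$\psi_j(X)=\min\Big\{1,\frac{X+B(X)}{n_j}\Big\},\qquad B(X)=h^{1/2}X^{1/4}+h^{2/3}.$$

**Algorithm 1.** Split $[0,1]$ into $J$ cells of equal length, and run the following separately in each cell.

1. In the first $N$ visits, probe $K$ arms in cyclic order and play one of them. This gives $K$ samples of every arm.
2. At a later visit $t$, for each arm $a$, take the largest $j$ such that $a$ has at least $n_j$ samples. Let $X_a(y)$ count how many of its first $n_j$ samples exceed $y$.
3. Let $\tilde D_t$ be the product distribution with tails $\tilde p_a(y)=\psi_j(X_a(y))$.
4. Obtain a plan $G_t$ from the oracle on $\tilde D_t$. Run $\pi_t=\pi(G_t,\tilde D_t)$ and store the observed outcomes.

Since $\psi_j$ is nondecreasing, $\tilde p_a$ is the tail of a distribution supported on the samples and $\{0,1\}$. With the oracle of Theorem 1, each round takes time polynomial in $N$ and $T$.

### B. Dealing with a large context space

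Fix a visited cell, and let $z_1<z_2<\cdots$ be the finitely many contexts that occur in it. Define $p_a^+=\max_ip_{a|z_i}$ and $p_a^-=\min_ip_{a|z_i}$.

Call measurable weights $(q,\bar q)$ *admissible* if they satisfy (1) and $\sum_aq_a(y)p_a^-(y)\le4$ for all $y$. Their pooling bias is
$$\Lambda(y)=\sum_aq_a(y)\big(p_a^+(y)-p_a^-(y)\big).$$
The next lemma shows that a large bias would be visible in the value of some policy.

**Lemma 3.** Suppose Assumption 1 holds.

(i) All admissible weights satisfy $\int_0^1\min\{1,\Lambda\}\,dy\le288L/J$.

(ii) For the adaptive class, if $\Lambda(y)>3$ for some admissible weights and some $y$, then $\mathrm{OPT}(D_{z_i})=O(L/J)$ for every $i$.

*Proof.* For contexts $z,z'$ of the cell, put $\ell=L|z-z'|$ and
$$\delta_{z,z'}(y)=\sum_aq_a(y)\big(p_{a|z}(y)-p_{a|z'}(y)\big)^+.$$
Then
$$\Lambda\le\sum_i\big(\delta_{z_i,z_{i+1}}+\delta_{z_{i+1},z_i}\big).\tag{5}$$

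*A random test.* Draw independent uniform variables $U_a\in[0,1]$, and set
$$S=\{a:U_a<\bar q_a/24\},\qquad S_y=\{a:U_a<q_a(y)/24,\ p_{a|z}(y)>p_{a|z'}(y)\}\subseteq S.$$
Let $E_y$ be the event that some arm of $S_y$ has outcome above $y$. For fixed $U$, write $\Gamma_y=\Pr_z(E_y)-\Pr_{z'}(E_y)\ge0$.

We claim that if $\sum_aq_a(y)p_a^+(y)\le5$ and $k\ge K/7$ is an integer, then
$$\mathbb E_U\big[\mathbf 1\{|S|\le k\}\,\Gamma_y\big]\ge\delta_{z,z'}(y)/48.\tag{6}$$
Telescoping the two products gives $\Gamma_y\ge\sum_{a\in S_y}(p_{a|z}-p_{a|z'})\prod_{b\in S_y\setminus\{a\}}(1-p_b^+)$. Moreover,
$$\mathbf 1\{|S|\le k\}\prod_{b\in S_y\setminus\{a\}}(1-p_b^+)\ \ge\ 1-\frac{|S\setminus\{a\}|}{k}-\sum_{b\in S_y\setminus\{a\}}p_b^+.$$
The right side is independent of $U_a$ and has mean at least $1-7/24-5/24=1/2$. This proves (6).

*Part (i).* Divide each $q_a(y)$ by $\max\{1,\Lambda(y)\}$. The new bias is $\min\{1,\Lambda\}$, and now $\sum_aq_ap_a^+\le5$ at every level.

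Take $k=\lfloor K/2\rfloor$ and fix $U$ with $|S|\le k$. Choose $b\notin S$, let $c=\mu_{b|z}$, and define
$$H=c+\int_0^1\big(\mathbf 1_{E_y}-\mathbf 1\{y<c,\ S_y\ne\emptyset\}\big)\,dy.$$
The integrand equals $1$ only if $c\le y<M_S$. It equals $-1$ only if $\min_{a\in S}Y_a\le y<c$. Hence $H$ is a convex combination of $c$ and the outcomes in $S$, with coefficients that depend only on those outcomes.

Consider the non-adaptive policy that probes $S$ and uses these coefficients as play probabilities, with $c$ standing for arm $b$. Its value under $z$ is $\gamma_{|S|}\mathbb E_zH$. Assumption 1, applied to playing $b$ without probing, gives $|\mu_{b|z'}-c|\le\ell$. So the value under $z'$ is within $\gamma_{|S|}\ell$ of $\gamma_{|S|}\mathbb E_{z'}H$. As $\gamma_{|S|}\ge1/2$, Assumption 1 yields
$$\int_0^1\Gamma_y\,dy=\mathbb E_zH-\mathbb E_{z'}H\le3\ell.$$
By (6), $\int\delta_{z,z'}\le144\ell$. Now apply (5) and $\sum_i(z_{i+1}-z_i)\le1/J$.

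*Part (ii).* Each arm contributes at most $1$ to $\Lambda(y)>3$. So we can partition $A$ into two parts that each contribute at least $1$. Also $K\ge\Lambda(y)$, so $K\ge4$ and $k=\lfloor K/4\rfloor\ge K/7$.

Fix a context $x$ of the cell. A set attaining $\Phi$ under $D_x$ splits into at most $14$ sets, each of size at most $k$ and contained in one part. By Lemma 1, one of them, $S'$, satisfies $\rho(x)\ge\mathrm{OPT}(D_x)/56$, where $\rho(z)=\mathbb E_zM_{S'}$. Assumption 1, applied to probing $S'$ and playing its best arm, gives $|\rho(z)-\rho(z')|\le2\ell$.

Set $q$ and $\bar q$ to zero on the part containing $S'$, and scale $q$ down so that $\Lambda(y)=1$. Then (6) applies at level $y$, and $S$ is disjoint from $S'$.

For $|S|\le k$, consider the adaptive policy that first probes $S\cup S'$. If $E_y$ occurs, it plays the best arm of $S'$. Otherwise it uses all $K$ probes and earns nothing. Its value under $z$ is $\gamma\Pr_z(E_y)\rho(z)$, where $\gamma=\gamma_{|S\cup S'|}\ge1/2$. Hence
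$$\rho(z)\Gamma_y\le\big|{\Pr}_z(E_y)\rho(z)-{\Pr}_{z'}(E_y)\rho(z')\big|+|\rho(z)-\rho(z')|\le4\ell.$$
By (5) and (6), $\min_i\rho(z_i)\le384L/J$. Thus $\rho(x)\le386L/J$, which proves the claim. ∎

Call the cell *regular* if the class is non-adaptive, or if $\Lambda\le3$ for all admissible weights. Suppose that in a regular cell the weights of Lemma 2 are admissible and $\phi\le\phi_0+4\Lambda$, with $\phi_0\ge0$. Then
$$V(G,D')-r(\pi|D)\le\int_0^1\phi_0\,dy+O(L/J).\tag{7}$$
Indeed, the integrand of Lemma 2, truncated in the non-adaptive case, is at most $\phi_0+12\min\{1,\Lambda\}$.

### C. Theoretical analysis of the online algorithm

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, for either class and any $\alpha$-oracle, Algorithm 1 satisfies
$$\mathsf{Reg}_\alpha(T)\le C\big(\sqrt{NT}+(LN)^{1/3}T^{2/3}\big).$$

The proof needs one lemma about the index. Its errors are proportional to the tail probability, which allows (2) to absorb the sum over arms.

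**Lemma 4.** Let $p\in[0,1]$, $h\ge1$ and $X_j\sim\mathrm{Bin}(n_j,p)$. Then
$$\sum_j\mathbb E\big(p-\psi_j(X_j)\big)^+\le\frac{46p}{h},\tag{8}$$
$$\sum_jn_j\,\mathbb E\Big(\psi_j(X_j)-\Big(1+\frac3h\Big)p-\frac2{hK}\Big)^+\le39h.\tag{9}$$

*Proof.* Write $X=X_j$ and $\lambda=n_jp$, so that $\lambda$ doubles with $j$. Both $(X-\lambda)^+$ and $(\lambda-X)^+$ have mean at most $\sqrt\lambda/2$. For $\lambda\ge1$, we have $\mathbb E(X-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$.

For (8), put $Z=\lambda-X$. The shortfall is at most $Z^+/n_j$ and vanishes unless $Z>B(X)$. In that event $\lambda>1$, $Z^4>h^2X$ and $Z^4>h^2Z$. So $2Z^4>h^2\lambda$, and hence $Z\le Z^4(2/(h^2\lambda))^{3/4}$.

The $j$-th term is therefore at most $7p\lambda^{1/4}h^{-3/2}$, and these bounds sum to at most $44p/h$ over $\lambda\le h^2$. For $\lambda>h^2$ we use the bound $p/(2\sqrt\lambda)$, which sums to at most $2p/h$.

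For (9), put $W=(X-\lambda)^+$. We have $X^{1/4}\le\lambda^{1/4}+W^{1/4}$ and $h^{1/2}W^{1/4}\le W+h^{2/3}$. The $j$-th term is thus at most
$$2\,\mathbb E(W-\lambda/h)^++\big(h^{1/2}\lambda^{1/4}-\lambda/h\big)^++2\big(h^{2/3}-2^j/h\big)^+.$$
We sum the three parts over $j$.

- The first is at most $\sqrt\lambda$ for $\lambda\le h^2$. Otherwise it is at most $2(h/\lambda)^3\mathbb EW^4\le8h^3/\lambda$. Its sum is at most $20h$.
- The second vanishes unless $\lambda<h^2$. Its sum is at most $h/(1-2^{-1/4})\le7h$.
- The third is nonzero for at most $1+\frac53\log_2h\le6h^{1/3}$ indices. Its sum is at most $12h$. ∎

*Proof of Theorem 2.* The initial visits cost at most $JN$. By Lemma 3(ii), each round in a cell that is not regular costs $O(L/J)$. Fix a regular cell.

Give each arm independent uniform variables $U_{a,1},U_{a,2},\dots$. Generate its $i$-th observation in the cell, under the current context $x$, so that $Y_a>y$ exactly when $U_{a,i}<p_{a|x}(y)$. This gives the process its correct law. The number of its first $n_j$ samples above $y$ lies between the counts
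$$X^\pm_{a,j}(y)=\#\{i\le n_j:U_{a,i}<p_a^\pm(y)\}\sim\mathrm{Bin}(n_j,p_a^\pm(y)).$$

Consider a round $t$ after the initial visits, with context $x$. By the oracle guarantee, its regret is at most
$$\alpha\,\mathbb E\big[\mathrm{OPT}(D_x)-\mathrm{OPT}(\tilde D_t)\big]+\mathbb E\big[V(G_t,\tilde D_t)-r(\pi_t|D_x)\big].\tag{10}$$

*The first term.* Define the tails
$$\underline p_a=\min\Big\{p_a^-,\ \min_{j\le T}\psi_j(X^-_{a,j})\Big\},\qquad p^\circ_a=\mathbb E\underline p_a,$$
with product distributions $\underline D$ and $D^\circ$. In every round $\tilde p_a\ge\underline p_a$. By (8), $p_a^\circ\ge(1-46/h)p_a^-$.

The random tails $\underline p_a$ are independent across arms, so $\mathbb E\,r(\pi|\underline D)=r(\pi|D^\circ)$ for every fixed policy $\pi$. Take $\pi$ optimal for $D^\circ$. By monotonicity, $\mathrm{OPT}(\tilde D_t)\ge\mathrm{OPT}(\underline D)\ge r(\pi|\underline D)$. Hence $\mathbb E\,\mathrm{OPT}(\tilde D_t)\ge\mathrm{OPT}(D^\circ)$.

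Suppose $h\ge92$. Apply Lemma 2 with $D'=D_x$, $D=D^\circ$ and an optimal plan for $D_x$. Since $p_a^-\le2p_a^\circ$, the weights are admissible by (2), and
$$\phi\le\Lambda+\frac{46}h\sum_aq_ap_a^-\le\Lambda+\frac{184}h.$$
By (7), the first term of (10) is at most $184/h+O(L/J)$. For $h<92$ this bound is trivial.

*The second term.* Condition on the past and apply Lemma 2 with $D'=\tilde D_t$ and $D=D_x$. The weights are admissible because $p_a^-\le p_{a|x}$. Let $j(a,t)$ be the index used for arm $a$, and set
$$\xi_{a,j}=\Big(\psi_j(X^+_{a,j})-\Big(1+\frac3h\Big)p_a^+-\frac2{hK}\Big)^+.$$
Since $h\ge1$,
$$(\tilde p_a-p_{a|x})^+\le\xi_{a,j(a,t)}+\frac3hp_{a|x}+\frac2{hK}+4(p_a^+-p_a^-).$$
By (1), (2) and (7), the second term of (10) is at most
$$\mathbb E\sum_a\mathbf 1\{a\text{ is observed in round }t\}\int_0^1\xi_{a,j(a,t)}\,dy+\frac8h+O(L/J).$$
An arm is observed at most $n_j$ times while its index is $j$. By (9), the expectations above sum to at most $39Nh$ over all visits to the cell.

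Adding over cells gives
$$\mathsf{Reg}_\alpha(T)\le40JNh+\frac{192T}h+O\Big(\frac{LT}J\Big).$$
If $T\ge JN$, this is $O(\sqrt{JNT}+LT/J)$. If $T<JN$, the regret is at most $T\le\sqrt{JNT}$. By the choice of $J$, both $\sqrt{JNT}$ and $LT/J$ are at most $\mathcal R$. ∎

## VI. A Matching Lower Bound

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For either class, all $2\le K\le N$, $L\ge0$, $T\ge1$, and every learner, some Bernoulli instance satisfying Assumption 1 has $\mathsf{Reg}_1(T)\ge c\min\{T,\mathcal R\}$.

Let $p=1/(4K)$, $0<\Delta\le p$, $g=\lceil K/16\rceil$ and $k_0=\lceil K/2\rceil$. A set $\Theta$ of $g$ *good* arms has mean $p+\Delta$, and all other arms have mean $p$. We first show that a nearly optimal policy must locate the good arms.

**Lemma 5.** Each deterministic policy $\pi$ determines a random set $Q$, with $|Q|\le k_0$ and law not depending on $\Theta$, such that $\mathrm{OPT}-r(\pi)\ge\frac\Delta8\mathbb E|\Theta\setminus Q|$ for every $\Theta$.

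*Proof.* List the arms that $\pi$ probes when all outcomes are zero. If there are fewer than $K$, append its blind arm, or any unprobed arm if it does not play blind. Call the list $a_1,\dots,a_m$, and put $P_i=1-\prod_{j\le i}(1-\mu_{a_j})$.

For the non-adaptive and adaptive classes respectively, $r(\pi)$ is at most
$$\gamma_{m-1}P_m\qquad\text{and}\qquad\gamma_{m-1}P_m+\frac1K\sum_{i=1}^{m-2}P_i.\tag{11}$$
These are the values of probing $a_1,\dots,a_{m-1}$, playing an arm that shows $1$ if there is one, and otherwise playing $a_m$. The adaptive version stops at the first $1$, as in [1, Theorem 2].

Let $P_i^*\ge P_i$ correspond to a list of the same length that starts with good arms. For means in $[0,2p]$, each partial derivative of $P_i$ is at least $(1-2p)^K\ge1/2$. Hence
$$P_i^*-P_i\ge\tfrac\Delta2\,|\Theta\setminus\{a_1,\dots,a_i\}|\qquad(g\le i\le m).\tag{12}$$

*Case 1: $m<g$.* Then $K>16$ and (11) is at most $2pm\le1/32$. Meanwhile $\mathrm{OPT}\ge\gamma_{k_0-1}(1-e^{-pk_0})\ge\frac12(1-e^{-1/8})>1/18$. The gap exceeds $1/256\ge\Delta g/8$, so take $Q=\emptyset$.

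*Case 2: $g\le m\le k_0$.* Let $Q$ be the whole list. Use (12) and $\gamma_{m-1}\ge1/2$.

*Case 3: $m>k_0$, the class is adaptive, and $K\ge3$.* Let $Q=\{a_1,\dots,a_{k_0}\}$. Apply (12) to the indices $g\le i<k_0$ in (11). There are $k_0-g\ge K/4$ of them.

*Case 4: $m>k_0$, and the class is non-adaptive or $K=2$.* Here (11) equals $m'P_m/K$, where $m'=K+1-m\le k_0$. A uniformly random sublist of length $m'$ has $\mathbb EP_{m'}\ge m'P_m/m$ and factor $\gamma_{m'-1}=m/K$. Its expected value is therefore no smaller. Apply Case 1 or 2 to it. ∎

*Proof of Theorem 3.* First consider a block of $\tau$ rounds with one context. Let $\epsilon=\frac1{100}\min\{1,\sqrt{N/\tau}\}$ and $\Delta=\epsilon p$. Form disjoint groups $A_1,\dots,A_g$ of size $n=\lfloor N/g\rfloor$. In each group $A_u$, choose one good arm $\theta_u$ uniformly and independently.

If $g=1$, then $gn=N$. Otherwise $N\ge17$ and $gn\ge N-g\ge7N/8$. In both cases $k_0\le2gn/3$.

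Fix a round of the block. Condition on the history before the block and on all internal randomness, including that used in Lemma 5. The set $Q$ of this round is then a function of the earlier observations in the block. Let $N_u$ count those that come from $A_u$, and put $b_0=24K\tau/g$. There are at most $2K\tau$ observations in total, so at most $g/12$ groups have $N_u>b_0$.

Fix $u$ and the good arms of the other groups. Let $\mathbb P_a$ be the law when $\theta_u=a$, and $\mathbb P_0$ the law when $A_u$ has no good arm. For $a\in A_u$, define
$$F_a=\big(\mathbf 1\{a\in Q\}-|Q\cap A_u|/n\big)\mathbf 1\{N_u\le b_0\}.$$
Then $|F_a|\le1$ and $\sum_aF_a=0$.

Stop the history at the start of the chosen round, or just before observation $\lfloor b_0\rfloor+1$ from $A_u$ if that comes first. The stopped history determines $F_a$. Since $\mathrm{kl}(p,p+\Delta)\le2\Delta^2/p=\epsilon^2/(2K)$, the chain rule for stopped histories gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le b_0\epsilon^2/(2K)$. By the Pinsker and Jensen inequalities,
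$$\mathbb EF_{\theta_u}=\frac1n\sum_a(\mathbb E_aF_a-\mathbb E_0F_a)\le\sqrt{\frac{b_0\epsilon^2}{Kn}}=\sqrt{\frac{24\epsilon^2\tau}{gn}}\le\frac1{12}.$$

Now sum the inequality $\mathbf 1\{\theta_u\in Q\}\le F_{\theta_u}+|Q\cap A_u|/n+\mathbf 1\{N_u>b_0\}$ over $u$. This gives $\mathbb E|\Theta\cap Q|\le g/12+2g/3+g/12=5g/6$. By Lemma 5, the expected regret of the round is at least $\Delta g/48\ge\epsilon/3072$.

Finally, take
$$J'=\max\big\{1,\big\lfloor\min\{(L^2T/N)^{1/3},\,T/N\}\big\rfloor\big\}$$
blocks of length $\tau=\lfloor T/J'\rfloor\ge T/(2J')$. Block $j$ has context $j/J'$ and its own independent good set. Interpolate the means linearly between these contexts, and keep them constant on $[0,1/J']$.

If $J'=1$, the means are constant. Otherwise their slope is at most
$$J'\Delta\le\frac{(J')^{3/2}\sqrt{2N/T}}{4K}\le\frac LK.$$
The reward of a policy is determined by its first $K$ observations, so coupling these observations verifies Assumption 1.

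Leftover rounds have nonnegative regret. The average total regret is therefore at least $T\epsilon/6144=\Omega(\min\{T,\sqrt{J'NT}\})=\Omega(\min\{T,\mathcal R\})$. Some choice of good sets attains at least this average. ∎

**Remark 1.** Suppose Assumption 1 is replaced by the arm-by-arm condition $\int_0^1|p_{a|x}-p_{a|x'}|\,dy\le L_1|x-x'|$. This condition lets the support move with the context, and for Bernoulli arms it says that the means are Lipschitz. Then (1) and (5) give $\int\Lambda\le KL_1/J$, so (7) holds in every cell with $L=KL_1$, and Theorem 2 follows with that value of $L$. The instances of Theorem 3 with $L=KL_1$ satisfy the condition. The minimax regret under it is thus $\Theta(\min\{T,\sqrt{NT}+(KL_1N)^{1/3}T^{2/3}\})$.

## VII. Conclusion

We showed that joint probing and scheduling has minimax regret $\Theta(\min\{T,\sqrt{NT}+(LN)^{1/3}T^{2/3}\})$ for arbitrary link rate distributions, under both adaptive and non-adaptive probing. The upper bound is achieved in polynomial time for every fixed $\alpha<1$. For $\alpha=1$, our oracle takes time exponential in $K$. The results are worst-case, with constants that we have not optimized. We have not revisited the distribution-dependent bound of [1] or evaluated the algorithm on channel traces.
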